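\documentclass[11pt]{article}
\usepackage{amsthm,amsmath,amssymb,fullpage,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathbb F}
\newcommand{\I}{\mathrm I}
\newcommand{\one}{\mathbf 1}
\newcommand{\ve}{\varepsilon}

\title{One Bit of Memory Can Be Worth Polynomially Many Passes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Communication and information costs give lower bounds on the product $ks$, where $k$ is the number of passes of a streaming algorithm and $s$ is its memory. Such bounds cannot exceed the one-pass space complexity of the problem. We prove lower bounds far beyond this limit for explicit decision problems with stochastic inputs. Algorithms may be randomized and know their position in the stream.
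\begin{enumerate}
\item For every $S$ with $100\log n\le S\le n/8000$, we give a function of $n$ bits that can be computed in one pass with $S$ bits of memory. With any $s\le S-1$ bits it requires $\Omega(\sqrt{nS}/s)$ passes, even on uniform inputs. The bound holds for algorithms that may write notes on the stream, and for those algorithms it is optimal.
\item An entry of the product of $\Theta(d)$ uniformly random $d\times d$ matrices over $\F_2$ can be computed in one pass with $2d$ bits. With $s\le d/2$ bits it requires $\Omega(d^2/s)$ passes.
\item The phenomenon does not depend on the order of the stream. For $b\ge 12\log n$, we give a testing problem on $n$ i.i.d.\ samples of $O(b)$ bits each that can be solved in one pass with $O(b)$ bits. With $s\le b$ bits it requires $\Omega(n^{1/6}b/s)$ passes.
\end{enumerate}
The proofs track the pass in which each intermediate value of the computation is first exposed.
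\end{abstract}

\section{Introduction}

How much memory can a streaming algorithm save by reading its input again? Braverman, Garg, Li, Wang, Woodruff and Zhang \cite{BGLWWZ} gave a general tool for this question. They defined a multi-pass information cost $MIC$ and showed that $MIC\le 2ksn$ for any algorithm that makes $k$ passes with $s$ bits over $n$ independent items. From this they derived $ks=\Omega(\log n)$ for the coin problem and $ks=\Omega(1/(p^2n))$ for the needle problem with needle probability $p$. Their framework has since been applied to learning \cite{LWZ} and to planted structures \cite{GHPS}. The tight tradeoff recently obtained for parity learning \cite{Parity} also has product form.

Bounds of this form leave open the possibility that halving the memory costs only a few more passes. We show that it can cost polynomially many, and that removing a single bit can already do so.

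\paragraph{The product barrier.}
Suppose that a problem has a one-pass algorithm with $S$ bits. Then it has a communication protocol that sends $S$ bits across each cut of the stream. For every $k$ it also has a $k$-pass algorithm with $MIC\le 2Sn$, namely one that idles until the last pass. Hence a lower bound on either cost that holds for all correct algorithms can prove no more than $ks\ge S$. This includes the pass lower bounds obtained from the total communication of pointer chasing and its variants \cite{NW,GO,ACK}.

Borrowing a term from proof complexity \cite{Razborov}, we call a tradeoff \emph{supercritical} if it forces $ks$ to be much larger than the one-pass space complexity.

\paragraph{Earlier work beyond the barrier.}
Supercritical behavior is known in two situations. For problems with long outputs, one can use time--space and communication--space tradeoffs \cite{BC,BTY}. For memory below $\log n$, one can count subfunctions \cite{Nechiporuk,Khadiev}. For example, a deterministic algorithm for the index function, with the address given first, needs $ks2^s=\Omega(n)$. The first method does not apply to a one-bit output, and the second says nothing once $s\ge\log n$. We know of no supercritical tradeoff stated for an explicit streaming decision problem with $s\ge\log n$.

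The closest work that we know is in distributed computing. Langberg, Li, Mani Jayaraman and Rudra \cite{LLMR} used min-entropy to show that computing the vector $A_m\cdots A_1x\in\F_2^d$ on a line network with unit-capacity links takes $\Omega(md)$ rounds for $m\le d$. Chung, Ho and Sun \cite{CHS} showed, relative to a random oracle, that a constant-factor shortage of local memory can force many rounds of massively parallel computation.

\subsection{Our Contributions}

We use the model of \cite{BGLWWZ}. Transitions may depend arbitrarily on the pass and the position, and only the state carried between items is charged. All our lower bounds also allow free randomness and \emph{notes}: at each position the algorithm may write an arbitrary string, which it can read when it returns to that position.

\subsubsection{The Register Problem}

Our main example is a shift register driven by the stream. As in the coin problem, the input is $n$ uniform bits and the output is one bit.

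\begin{theorem}[One-Bit Threshold]\label{thm:register}
Let $n$ be sufficiently large and let $100\log n\le S\le n/8000$. There is a function $f\colon\{0,1\}^n\to\{0,1\}$, computable in time polynomial in $n$, with the following properties.
\begin{enumerate}
\item A deterministic one-pass algorithm computes $f$ with $S$ bits of memory.
\item For every $1\le s\le S-1$, an algorithm with $s$ bits of memory that computes $f$ with probability $2/3$ on a uniform input makes $\Omega(\sqrt{nS}/s)$ passes.
\end{enumerate}
\end{theorem}

For polylogarithmic $S$, the last bit of memory is worth $n^{1/2-o(1)}$ passes. The true value of $ks$ is then superpolynomial in any bound that the two costs above can certify. For $S=n^\alpha$, the last bit is worth $\Omega(n^{(1-\alpha)/2})$ passes.

The next theorem shows that no function is harder for algorithms with notes.

\begin{theorem}[Matching Upper Bound with Notes]\label{thm:upper}
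Let $1\le s\le S\le n$. If $f\colon\{0,1\}^n\to\{0,1\}$ has a deterministic one-pass algorithm with $S$ bits, then an algorithm with notes computes $f$ with $s$ bits in $O(\sqrt{nS}/s)$ passes.
\end{theorem}

So in this model the register problem takes one pass for $s\ge S$, and $\Theta(\sqrt{nS}/s)$ passes for every $s<S$.

\subsubsection{The Matrix Product Problem}

The register problem is built for the purpose, but a standard problem behaves similarly. The following is a streaming counterpart of the result of \cite{LLMR}, with a one-bit output.

\begin{theorem}[Matrix Products]\label{thm:matrix}
Let $d$ be sufficiently large and let $2\le m\le d/100$. Suppose the stream lists the entries of independent uniform matrices $A_1,\dots,A_{2m}\in\F_2^{d\times d}$, one matrix after another. The top left entry of $A_{2m}\cdots A_1$ can be computed in one pass with $2d$ bits. An algorithm with $s\le d/2$ bits and at most $(m-1)\lfloor d/(2s)\rfloor$ passes computes it with probability at most $1/2+2^{-\Omega(d)}$.
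\end{theorem}

\subsubsection{The Hidden Path Problem}

In the first two problems, the stream arrives in the order in which the one-pass algorithm needs it. Statistical problems such as the needle problem have no preferred order, so one might hope that passes can replace memory for them. This also fails.

\begin{theorem}[I.i.d.\ Samples]\label{thm:iid}
For every sufficiently large $m$ there is an $n=\Theta(m^6)$ such that the following holds for every integer $b\ge12\log n$. There is an explicit family of distributions on $O(b)$-bit samples, divided into two classes, such that, given $n$ i.i.d.\ samples from an unknown member:
\begin{enumerate}
\item one pass with $O(b)$ bits identifies its class with probability $9/10$;
\item an algorithm with $s\le b$ bits that identifies the class with probability $2/3$ for every member makes more than $m\lfloor b/s\rfloor$ passes.
\end{enumerate}
\end{theorem}

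In the second item, a sample is longer than the memory. The algorithm still sees each sample in full when it makes a transition.

\subsection{Technical Overview}

\paragraph{The frontier.}
Divide the stream into blocks, where block $j$ describes a map $T_j$ on $\{0,1\}^S$. The one-pass algorithm follows the values $Y_j=T_j(Y_{j-1})$. We make each block longer than $ks$ bits, so that all the passes together can learn about $T_j$ only on a small exceptional set of arguments. The \emph{frontier} is the first $j$ for which $Y_j$ is not exceptional for $T_{j+1}$. The answer remains unknown until the frontier reaches the end.

If $s\le S/2$, then about $S/(2s)$ passes carry too few bits to locate the value after the frontier. These passes therefore cannot aim their examination of the next block, and the frontier advances by one block. This step follows the strategy of \cite{LLMR}. It is also related to the round-by-round analyses of pointer chasing \cite{NW} and of alternating extraction \cite{DP}.

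\paragraph{The last bit.}
If $s=S-1$, one pass can narrow the next value down to two candidates, and the argument above fails. We prove that within a pass, the collision probability of $Y_j$ given the memory halves at every block beyond the frontier, up to a small additive error. We then show that the exceptional sets created by this pass are unlikely to contain the true values. It follows that the frontier advances by at most five blocks per pass in expectation. To make the gap exactly one bit, we also need maps that can be evaluated in place. An unbalanced Feistel network \cite{LR,NR} provides them.

\paragraph{I.i.d.\ samples.}
Here we hide each pointer of a path in a small system of linear equations. The equations for different pointers are interleaved, so the layers are no longer independent given the memory states. We instead follow the likelihood ratio of each individual sample. Few samples ever have a large ratio, and a ratio grows by a bounded factor in a pass. As long as the ratios of all equations for a pointer are small, that pointer is nearly uniform, even given all the other secrets. The algorithm is therefore unlikely to have begun work on the next pointer.

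\subsection{Future Directions}

We do not determine the optimal exponent for read-only algorithms. Can a small loss of memory force $n^{1-o(1)}$ passes for an explicit function when $s\ge\log n$? By Theorem~\ref{thm:upper}, a proof for a function with a deterministic one-pass algorithm would have to use the absence of notes. It would also be interesting to improve the exponent $1/6$ in Theorem~\ref{thm:iid}, and to make the samples much shorter than the memory.

\subsection{Organization}

Section~\ref{sec:prelim} fixes the model, and Section~\ref{sec:frontier} bounds the speed of the frontier. Sections~\ref{sec:register}, \ref{sec:matrix} and~\ref{sec:iid} prove the three lower bounds. Section~\ref{sec:upper} proves the upper bound.

\section{Preliminaries}\label{sec:prelim}

Logarithms are to base $2$. Two distributions are \emph{$\ve$-close} if their total variation distance is at most $\ve$.

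\paragraph{Multi-pass streaming algorithms.}
An algorithm with $s$ bits has states in $\{0,1\}^s$ and a fixed initial state. At position $i$ of pass $a$, it applies a function depending on $(a,i)$ to its state, the $i$-th item, the note at position $i$, and a free random string. The result is a new state and a new note at position $i$. Notes are initially empty. Each pass begins in the state in which the previous one ended, and the output is read from the final state.

Each lower bound is for a fixed input distribution, so we fix the random string by averaging. Idle passes can always be added.

\paragraph{Transcripts.}
Cut the stream into consecutive \emph{segments} $X_1,\dots,X_R$. The \emph{transcript} $\Pi_a$ lists, in time order, the state leaving each segment in the first $a$ passes. The state leaving segment $e$ in pass $a$ is a function of $X_e$ and of the states entering it in passes $1,\dots,a$, because these also determine its notes.

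Let $C_e^a$ be the set of contents of segment $e$ that turn the entering states recorded in $\Pi_a$ into the leaving states recorded there. These sets shrink as $a$ grows, and $C_e^0$ contains everything.

\begin{lemma}\label{lem:rect}
Suppose that the segments are independent and that $X_e$ has law $\nu_e$.
\begin{enumerate}
\item The inputs with a given transcript $\Pi_a$ form the product set $\prod_e C_e^a$. Thus, given $\Pi_a$, the segments are independent, and $X_e$ has law $\nu_e$ conditioned on $C_e^a$. The same holds for a prefix ending during pass $a$, with $C_e^{a-1}$ for the segments not yet read in that pass.
\item For all $a\le a'$ and $t\ge0$,
\[
\Pr\left[\nu_e(C_e^{a'})<2^{-(a'-a)s-t}\,\nu_e(C_e^a)\right]\le2^{-t}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The first item follows by induction on the length of the prefix, since each new state constrains only the segment that it leaves.

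For the second, fix $\Pi_a$ and all segments other than $e$. Then $\Pi_{a'}$ is determined by the next $a'-a$ states leaving segment $e$. So the possible sets $C_e^{a'}$ partition $C_e^a$ into at most $2^{(a'-a)s}$ parts. The parts of relative mass below $2^{-(a'-a)s-t}$ have total relative mass at most $2^{-t}$.
\end{proof}

\section{Properties of the Frontier}\label{sec:frontier}

In this section the segments are independent. A \emph{chain} consists of $m\ge2$ disjoint \emph{blocks}, each a run of consecutive segments. Block $j$ determines a map $T_j\colon\Omega\to\Omega$, where $|\Omega|=W$. The point $Y_0$ is fixed and $Y_j=T_j(Y_{j-1})$.

\begin{definition}
Let $T\colon\Omega\to\Omega$ be a random map, and let $1\le L\le W-2$. Each of the following properties asks for an \emph{exceptional set} $B\subseteq\Omega$ with $|B|\le L$.
\begin{itemize}
\item $T$ is \emph{$(L,\rho,\ve)$-spread} if $\Pr[T(y)\in E]\le\ve$ for all $y\notin B$ and all sets $E$ with $|E|\le\rho W$.
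\item $T$ is \emph{$(L,\ve)$-mixing} if $(T(y),T(y'))$ is $\ve$-close to uniform on $\Omega^2$ for all distinct $y,y'\notin B$.
\end{itemize}
\end{definition}

If $T$ is $(L,\ve)$-mixing, then $T(y)$ is $\ve$-close to uniform for $y\notin B$. So $T$ is $(L,\rho,\rho+\ve)$-spread with the same exceptional set.

Fix one of the two properties. Let $B_j^a$ be an exceptional set for the law of $T_j$ given $\Pi_a$, or the empty set if that law lacks the property. We always choose $B_j^a$ by a fixed rule from the sets $C_e^a$ of the segments in block $j$. A transcript $\Pi_a$ is \emph{good} if all $m$ conditional laws have the property. The chain \emph{stays} spread, or mixing, for $k$ passes if $Y_0\notin B_1^0$ and each $\Pi_a$ with $a\le k$ is good with probability at least $1-\ve$.

\subsection{Memory Well Below the Length of a Value}

In the first lemma the blocks may appear in any order, and the stream may contain other segments as well.

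\begin{lemma}\label{lem:slow}
Let $\tau\ge1$ be an integer with $2^{\tau s}L\le\rho W$. If the chain stays $(L,\rho,\ve)$-spread for $k=(m-1)\tau$ passes, then $\Pr[Y_{m-1}\in B_m^k]\le2m\ve$.
\end{lemma}

\begin{proof}
Let $p_j=\Pr[Y_j\in B_{j+1}^{j\tau}]$, so that $p_0=0$. For $1\le j<m$, fix a good transcript $\Pi_{(j-1)\tau}$ and all segments outside block $j$. This fixes $Y_{j-1}$. Suppose that $Y_{j-1}\notin B_j^{(j-1)\tau}$. By Lemma~\ref{lem:rect}, $T_j$ still has its law given the transcript.

During the next $\tau$ passes, the execution outside block $j$ is determined by the $\tau$ states leaving block $j$. Hence $B_{j+1}^{j\tau}$ is one of at most $2^{\tau s}$ fixed sets. Their union has at most $\rho W$ points, so it contains $Y_j=T_j(Y_{j-1})$ with probability at most $\ve$. Adding the probability of a bad transcript gives $p_j\le p_{j-1}+2\ve$.
\end{proof}

\subsection{Memory One Bit Below the Length of a Value}

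\begin{lemma}\label{lem:onebit}
Suppose that the stream consists of blocks $1,\dots,m$ in this order, that $2^s\le W/2$, and that
\[
\max\{L^2/W,\;W^{-1/2}\}\le\ve\le\frac1{1000m^3}.
\]
If the chain stays $(L,\ve)$-mixing for $k$ passes, then $\Pr[Y_{m-1}\in B_m^k]\le5k/m+3m\ve$.
\end{lemma}

\begin{proof}
Define the frontier $F_a$ as the least $j\in\{0,\dots,m-1\}$ with $Y_j\notin B_{j+1}^a$, or as $m$ if there is none. Then $F_0=0$. We show that $\E F_a\le\E F_{a-1}+5$.

Fix $f<m$, a good transcript $\Pi_{a-1}$, and contents of blocks $1,\dots,f$ for which $F_{a-1}=f$. Through the proof of \eqref{eq:advance}, all probabilities are conditioned on these data. The remaining blocks are independent, and their maps are mixing.

Let $\beta_j=\Pr[Y_j\in B_{j+1}^{a-1}]$. We have $\beta_f=0$ and $\beta_j\le\beta_{j-1}+\ve+L/W$. Therefore
\begin{equation}\label{eq:beta}
\beta_j\le2m\ve\qquad(f\le j<m).
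\end{equation}

Let $M_j$ be the state leaving block $j$ in pass $a$, with $M_0$ the state at the start of that pass. Under our conditioning, $M_f$ is fixed and $M_j$ is a function of $M_{j-1}$ and block $j$. Let $\mu_j$ be the law of $Y_j$ given $M_j$, and let
\[
c_j=\E\|\mu_j\|_2^2=\E\sum_y\mu_j(y)^2.
\]

\paragraph{One block.}
Let $f<j<m$. Assign a function $g_\sigma\colon\Omega\to[0,1]$ to each possible value $\sigma$ of $M_j$, and put $K(z,z')=\max_\sigma g_\sigma(z)g_\sigma(z')$. We claim that, for independent uniform $z,z'\in\Omega$,
\begin{equation}\label{eq:hop}
\E\Big(\sum_y g_{M_j}(y)\mu_j(y)\Big)^2\le c_{j-1}\,\E_zK(z,z)+\E_{z,z'}K(z,z')+5m\ve.
\end{equation}
The sum on the left equals $\E[g_{M_j}(Y_j)\mid M_j]$. Refine the conditioning to $M_{j-1}$ and the content of block $j$. These determine $M_j$ and $T_j$, and given them $Y_{j-1}$ has law $\mu_{j-1}$. By Jensen's inequality, the left side of \eqref{eq:hop} is at most
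\[
\E\Big(\sum_y\mu_{j-1}(y)\,g_{M_j}(T_j(y))\Big)^2
\le\E\sum_{y,y'}\mu_{j-1}(y)\mu_{j-1}(y')\,K(T_j(y),T_j(y')).
\]
The map $T_j$ is independent of $\mu_{j-1}$. Pairs that meet $B_j^{a-1}$ contribute at most $2\beta_{j-1}\le4m\ve$. For any other pair, the expectation of $K$ is at most $\E_zK(z,z)+\ve$ if $y=y'$, and at most $\E_{z,z'}K(z,z')+\ve$ if $y\ne y'$. This proves \eqref{eq:hop}.

\paragraph{The collision probability halves.}
Let $g_\sigma$ be the law of $Y_j$ given $M_j=\sigma$, scaled to have Euclidean norm $1$. The left side of \eqref{eq:hop} is then $c_j$. Bounding a maximum by a sum gives
\[
\E_zK(z,z)\le\frac{2^s}W\le\frac12,\qquad
\E_{z,z'}K(z,z')\le\big(\E_{z,z'}K(z,z')^2\big)^{1/2}\le\frac{2^{s/2}}W\le\ve.
\]
So $c_j\le c_{j-1}/2+6m\ve$. Since $c_f=1$, we get $c_j\le2^{-(j-f)}+12m\ve$.

\paragraph{The new exceptional sets.}
Now let $g_\sigma$ be the indicator of $\lfloor L\rfloor$ most likely values of $Y_j$ given $M_j=\sigma$. Let $h_j$ be the mass of these values under $\mu_j$. Here $\E_{z,z'}K(z,z')\le2^sL^2/W^2\le\ve$, so \eqref{eq:hop} gives
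\[
\E h_j^2\le c_{j-1}+6m\ve\le2^{-(j-f-1)}+18m\ve.
\]
The set $B_{j+1}^a$ is a function of $M_j$ and block $j+1$, and that block is independent of $(M_j,Y_j)$. Hence
\[
\Pr[F_a>j]\le\Pr[Y_j\in B_{j+1}^a]\le\E h_j\le2^{-(j-f-1)/2}+\sqrt{18m\ve}.
\]
Summing over $j$, and using the bound $1$ for $j\le f$, we obtain
\begin{equation}\label{eq:advance}
\E F_a\le f+1+\frac1{1-2^{-1/2}}+m\sqrt{18m\ve}\le f+4.6.
\end{equation}

We now remove the conditioning. If $F_{a-1}=m$ then $F_a\le F_{a-1}$, and bad transcripts add at most $m\ve$ to the expectation. Thus $\E F_a\le\E F_{a-1}+5$, and Markov's inequality gives $\Pr[F_k=m]\le5k/m$. Given a good $\Pi_k$ and $F_k<m$, the argument for \eqref{eq:beta} shows that $Y_{m-1}\in B_m^k$ with probability at most $2m\ve$. Adding $\ve$ for a bad $\Pi_k$ finishes the proof.
\end{proof}

\section{Multi-Pass Lower Bound for the Register Problem}\label{sec:register}

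\subsection{The Function}

Set
\[
m=\left\lfloor\sqrt{n/(2000S)}\right\rfloor\ge2,\qquad N=400m,\qquad b=\lceil S/4\rceil,\qquad h=S-b.
\]
Identify $\{0,1\}^h$ with $\F=\F_{2^h}$ through a fixed basis. A segment lists the $Nh$ bits of coefficients $c_0,\dots,c_{N-1}\in\F$. It defines $P\colon\F\to\{0,1\}^b$, where $P(v)$ is the first $b$ bits of $\sum_ic_iv^i$. For a uniform segment, the values of $P$ at any $N$ distinct points are independent and uniform.

Write a point of $\Omega=\{0,1\}^S$ as $(u,v)$, with a \emph{head} $u$ of $b$ bits and a \emph{tail} $v$ of $h$ bits. The segment performs the \emph{round}
\[
(u,v)\longmapsto(v,\;u\oplus P(v)).
\]
A block consists of five segments, and $T_j$ is the composition of the five rounds in block $j$. The $m$ blocks occupy $5mNh\le n$ bits. Any remaining bits are ignored by the function and counted as part of the last segment. Let $Y_0=0$, and let $f$ be the first bit of $Y_m$.

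For fixed $v$, the word $P(v)$ is $\F_2$-linear in the bits of the segment. So an algorithm can store only $(u,v)$, add the contribution of each arriving bit directly to $u$, and exchange the two parts at the end of the segment. This computes $f$ in one pass with exactly $S$ bits, and in polynomial time.

\subsection{The Chain Stays Mixing}

The next lemma says that limited information about $P$ affects few of its values. It is in the spirit of presampling for random oracles \cite{Unruh}, and its proof is the moment method used for two-source extractors \cite{Raz05}.

\begin{lemma}\label{lem:poly}
Condition a uniform segment on an event of probability at least $2^{-\ell}$. For every $\delta>0$ there is a set $D\subseteq\F$ with $|D|\le N2^{4\ell/N}\delta^{-2}$ such that $(P(v),P(v'))$ is $\delta$-close to uniform for all distinct $v,v'\notin D$.
\end{lemma}

\begin{proof}
Take a maximal family of disjoint pairs $\{v_i,v_i'\}$, $i=1,\dots,r$, whose values are not $\delta$-close to uniform. Let $D$ be their union. It remains to bound $r$.

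For each $i$ choose a set $E_i\subseteq\{0,1\}^{2b}$ such that
\[
Z_i=\one[(P(v_i),P(v_i'))\in E_i]-|E_i|2^{-2b}
\]
has conditional expectation greater than $\delta$. Let $t=N/2$, which is even. Before conditioning, the $Z_i$ are $t$-wise independent, have mean zero, and each lie in an interval of length $1$. The $t$-th moment of their sum is therefore the same as for independent variables. Integrating Hoeffding's tail bound $2e^{-2x^2/r}$ shows that this moment is at most $2(t/2)!\,(r/2)^{t/2}\le(tr)^{t/2}$.

Conditioning multiplies the moment by at most $2^\ell$. By Jensen's inequality, $(\delta r)^t\le2^\ell(tr)^{t/2}$. Thus $r\le t2^{2\ell/t}\delta^{-2}$, and $|D|=2r$.
\end{proof}

\begin{lemma}\label{lem:mix}
If $ks\le mS$, then the chain stays $(L,\ve)$-mixing for $k$ passes, where $L=2^{S/3}$ and $\ve=7\cdot2^{-S/50}$.
\end{lemma}

\begin{proof}
Let $a\le k$. By Lemma~\ref{lem:rect} with $t=S$, except with probability $5m2^{-S}\le\ve$, all sets $C_e^a$ have probability at least $2^{-2mS}$. Fix such a transcript and a block. Its five functions $P_1,\dots,P_5$ are conditionally independent.

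Apply Lemma~\ref{lem:poly} to each of them, with $\ell=2mS$ and $\delta=2^{-S/50}$. Since $N\le n\le2^{S/100}$, we get sets $D_1,\dots,D_5$ of size at most $L_0=2^{0.07S}$. Let $B$ consist of the points whose tail lies in $D_1$. Then $|B|\le2^bL_0\le L$. For $a=0$ the sets $D_1$ and $B$ are empty, so $Y_0\notin B_1^0$.

Take distinct $y,y'\notin B$, and let $w_r,w_r'$ be the words appended to them in round $r$. For $r\le4$, call round $r$ \emph{clean} if $w_r\ne w_r'$ and neither word is a suffix of an element of $D_{r+1}$. A uniform pair of words fails this condition with probability at most $3L_02^{-b}$.

If $y$ and $y'$ have different tails, then $(w_1,w_1')$ is $\delta$-close to uniform. If they have the same tail, then $w_1\ne w_1'$ always, and each word is $\delta$-close to uniform. In both cases round $1$ is clean except with probability $3L_02^{-b}+2\delta$.

After a clean round $r$, the two tails end in $w_r$ and $w_r'$. They are therefore distinct and lie outside $D_{r+1}$. So, given the earlier rounds, $(w_{r+1},w_{r+1}')$ is $\delta$-close to uniform. Coupling one round at a time, the eight words from rounds $2,\dots,5$ can be made equal to independent uniform words except with probability $6\delta+12L_02^{-b}\le7\delta$.

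Finally, since $4b\ge S$, the images of $y$ and $y'$ are the last $S$ bits of $w_2w_3w_4w_5$ and of $w_2'w_3'w_4'w_5'$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:register}}

The first item was shown above. For the second, use $L$ and $\ve$ from Lemma~\ref{lem:mix}, and note that $\ve\le7n^{-2}$ and $m\le\sqrt n$.

Suppose that $ks\le mS$. Given a good $\Pi_k$ and a value $Y_{m-1}\notin B_m^k$, the point $Y_m$ is $\ve$-close to uniform. The output is determined by $\Pi_k$, so
\begin{equation}\label{eq:success}
\Pr[\text{the output equals }f]\le\tfrac12+2\ve+\Pr[Y_{m-1}\in B_m^k].
\end{equation}

If $s\le S/2$, let $\tau=\lfloor S/(2s)\rfloor$ and $k=(m-1)\tau$. Then $ks\le mS$, and the chain stays $(L,2^{-S/6},2\ve)$-spread. Since $2^{\tau s}L\le2^{5S/6}$, Lemma~\ref{lem:slow} applies and \eqref{eq:success} is $1/2+o(1)$. So more than $(m-1)S/(4s)$ passes are needed.

If $S/2<s\le S-1$, suppose that $k\le m/50$. Then $ks\le mS$, and Lemma~\ref{lem:onebit} applies for large $n$. It bounds \eqref{eq:success} by $0.6+o(1)$. So more than $m/50\ge mS/(100s)$ passes are needed.

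Since $mS=\Theta(\sqrt{nS})$, the theorem follows in both cases. \qed

\section{Multi-Pass Lower Bound for the Matrix Product Problem}\label{sec:matrix}

Revealing one row of $A$ reveals one bit of $Ay$ for every $y$, so matrices do not stay mixing. They do stay spread. In this section $\Omega=\F_2^d$, $L=2^{d/3}$, $\rho=2^{-d/6}$ and $\ve=2^{-d/10}$.

\begin{lemma}\label{lem:matrix}
Let $d$ be sufficiently large. Condition a uniform matrix $A\in\F_2^{d\times d}$ on an event of probability at least $2^{-d^2/100}$. Then the map $y\mapsto Ay$ is $(L,\rho,\ve)$-spread.
\end{lemma}

\begin{proof}
Let $B$ consist of all $y$ for which some set $E_y$ of density at most $\rho$ contains $Ay$ with conditional probability greater than $\ve$. Suppose that $|B|>L$. Draw $y_1,\dots,y_r$ independently and uniformly from $B$, where $r=\lfloor d/6\rfloor$. Consider the event that $Ay_i\in E_{y_i}$ for all $i$. For the conditioned matrix, it has probability at least $\ve^r$ by Jensen's inequality.

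For a uniform matrix, reveal the pairs $(y_i,Ay_i)$ in turn. The point $y_i$ lies in the span of the earlier points with probability at most $2^r/L\le\rho$. Otherwise $Ay_i$ is uniform. So the event has probability at most $(2\rho)^r$.

It follows that $\ve\le2^{d^2/(100r)}\cdot2\rho=2^{(0.06-1/6+o(1))d}$, which is false for large $d$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matrix}]
Let $e_1$ be the first basis vector. The one-pass algorithm stores $A_{j-1}\cdots A_1e_1$ and accumulates its product with $A_j$, using $2d$ bits.

For the lower bound, make each matrix a segment. Let $\tau=\lfloor d/(2s)\rfloor$ and $k=(m-1)\tau$, so that $ks+d\le d^2/100$. We use two chains, both starting at $e_1$. The first has maps $A_1,\dots,A_m$ and ends at a vector $Y$. The second has maps $A_{2m}^{\mathsf T},\dots,A_{m+1}^{\mathsf T}$ and ends at a vector $Z$. The required entry is $\langle Y,Z\rangle$.

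By Lemma~\ref{lem:rect} with $t=d$ and Lemma~\ref{lem:matrix}, both chains stay $(L,\rho,\ve)$-spread for $k$ passes. The initial exceptional sets equal $\{0\}$ and so omit $e_1$. Since $2^{\tau s}L\le\rho2^d$, Lemma~\ref{lem:slow} applies to both chains.

Call a value of $Y$ \emph{heavy} if its probability given $\Pi_k$ exceeds $2^{-5d/6}$. There are at most $\rho2^d$ heavy values. By Lemma~\ref{lem:slow} and the spread property of the last map, $Y$ is heavy with probability at most $(2m+2)\ve$. The same holds for $Z$.

Given $\Pi_k$, the vectors $Y$ and $Z$ are independent. Let $\mu,\mu'$ be their conditional laws with the masses of heavy values set to zero. The Hadamard matrix has operator norm $2^{d/2}$, so
\[
\Big|\sum_{y,z}\mu(y)\mu'(z)(-1)^{\langle y,z\rangle}\Big|\le2^{d/2}\|\mu\|_2\|\mu'\|_2\le2^{-d/3}.
\]
Therefore $\E\big|\E[(-1)^{\langle Y,Z\rangle}\mid\Pi_k]\big|\le(4m+4)\ve+2^{-d/3}=2^{-\Omega(d)}$.
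\end{proof}

\section{Multi-Pass Lower Bound for the Hidden Path Problem}\label{sec:iid}

\subsection{The Problem}

Let $R=3\cdot10^6m^3$, and let $N$ be the least power of two that is at least $200Rm$. Set $n=120m^2N=\Theta(m^6)$ and $q=2^b\ge n^{12}$.

There are $mN$ \emph{cells} $u\in[m]\times[N]$, and the first coordinate of a cell is its \emph{layer}. Each cell has a secret $\theta_u\in\F_q^6$. Given $\theta=(\theta_u)_u$, a sample consists of a uniform \emph{label} $u$ and a \emph{payload}
\[
x=(z,\langle z,\theta_u\rangle)\in\F_q^7,\qquad z\text{ uniform in }\F_q^6.
\]
The path starts at $u_1=(1,1)$. For $j<m$, the first $\log N$ bits of $\theta_{u_j}$ name the cell $u_{j+1}$ in layer $j+1$. The class of the distribution is the first bit of $\theta_{u_m}$.

The one-pass algorithm collects six linearly independent equations for the current cell, solves them, and moves to the next cell. It uses $O(b)$ bits. For every $\theta$, it needs at most $6m\cdot mN/(1-1/q)\le n/10$ samples in expectation. Markov's inequality gives the first item of Theorem~\ref{thm:iid}.

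For the second item, draw $\theta$ uniformly. Let $\tau=\lfloor b/s\rfloor$ and $k=m\tau$, and cut the stream into $R$ segments of length at most $\lceil n/R\rceil$. The labels are independent of $\theta$. We fix them, and average over them only at the end. Given $\theta$, the payloads $x_1,\dots,x_n$ are independent, so Lemma~\ref{lem:rect} applies.\subsection{Likelihood Ratios of Single Samples}

Let $i$ be a position in segment $e$, and let $\nu_e$ be the law of that segment given $\theta$. For any $x\in\F_q^7$, let $\ell_i^a(x)$ be the probability that the segment lies in $C_e^a$ when payload $i$ is set to $x$ and its other payloads are drawn according to $\theta$. Define
\[
J_i^a=\frac{\ell_i^a(x_i)}{\nu_e(C_e^a)},\qquad
\phi_i^a(x)=\frac{\ell_i^a(x)}{\E_{x'}\ell_i^a(x')},
\]
where $x'$ is uniform on $\F_q^7$. By Lemma~\ref{lem:rect}, $J_i^a$ is the factor by which $\Pi_a$ changes the probability of the actual payload $x_i$, given $\theta$.

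A payload generated from the secret $\vartheta$ has density $\Lambda_\vartheta(z,c)=q\one[c=\langle z,\vartheta\rangle]$ relative to the uniform law. Since $\Lambda_\vartheta\le q$, we have
\begin{equation}\label{eq:phi}
\phi_i^a(x_i)\le qJ_i^a.
\end{equation}

Call position $i$ \emph{loud by pass $a$} if $J_i^{a'}>q$ for some $a'\le a$.

\begin{claim}\label{cl:loud}
$\sum_i\Pr[i\text{ is loud by pass }k]\le2Rm$.
\end{claim}

\begin{proof}
Compare the law of $(\theta,x_i,\Pi_k)$ with the law in which $x_i$ is redrawn independently given $\theta$. Their relative entropy is $\I(x_i;\Pi_k\mid\theta)$, and their likelihood ratio on $(\theta,x_i,\Pi_a)$ is $J_i^a$.

Let $p$ and $p'$ be the probabilities of being loud under the two laws. Splitting according to the first pass with $J_i^a>q$ gives $p'\le p/q$. By data processing, the relative entropy in nats is at least
\[
p\ln\frac p{p'}+(1-p)\ln\frac{1-p}{1-p'}\ge p(\ln q-1).
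\]
Thus $p\le2\I(x_i;\Pi_k\mid\theta)/b$, with information measured in bits. The payloads are independent given $\theta$, so $\sum_i\I(x_i;\Pi_k\mid\theta)\le\mathrm H(\Pi_k)\le Rks\le Rmb$.
\end{proof}

Call a cell $u$ \emph{hidden through pass $a$} if no segment contains two samples labelled $u$, and $\phi_i^{a'}(x_i)\le q^4$ for all positions $i$ labelled $u$ and all $a'\le a$. The next lemma says that the secret of a hidden cell can be treated as a fresh uniform secret.

\begin{lemma}\label{lem:hidden}
Fix a cell $u$, a pass $a\le k$, and a function $G(\pi,\theta)\in[0,1]$. Let $\bar G(\pi,\theta_{-u})$ be its average over uniform $\theta_u$, where $\theta_{-u}$ denotes the other secrets. Then
\[
\E\big[G(\Pi_a,\theta)\,\one[u\text{ is hidden through pass }a]\big]\le\E\,\bar G(\Pi_a,\theta_{-u})+6n^{-2}.
\]
\end{lemma}

\begin{proof}
Let $V$ be the set of positions labelled $u$. We may assume that they lie in distinct segments, since otherwise the left side is zero. Fix $\theta_{-u}$. For $i\in V$, the functions $\ell_i$ and $\phi_i$ then depend only on the transcript, and not on $\theta_u$. They are defined for every prefix $\pi$ of the transcript, and they change only when the segment containing $i$ is read.

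Let $Q(\pi)$ be the probability of $\pi$ when the payloads in $V$ are replaced by uniform ones. Prefixes with $Q(\pi)=0$ never occur. For any other prefix, define
\[
\psi_i=\phi_i\one[\phi_i\le q^4],\qquad
\alpha_i=\E_x\psi_i(x)\le1,\qquad
\Delta_i(\vartheta)=\E_x\big[\psi_i(x)(\Lambda_\vartheta(x)-1)\big].
\]
The product structure in Lemma~\ref{lem:rect} gives
\begin{equation}\label{eq:product}
\Pr\big[\pi\text{ occurs and }\phi_i(x_i)\le q^4\text{ for all }i\in V\;\big|\;\theta_u=\vartheta\big]
=Q(\pi)\prod_{i\in V}\big(\alpha_i+\Delta_i(\vartheta)\big).
\end{equation}

We bound the factors by orthogonality, as in extractor-based learning lower bounds \cite{GRT}. For $\vartheta\ne\vartheta'$ we have $\E_x\Lambda_\vartheta\Lambda_{\vartheta'}=1$. So the $q^6$ functions $\Lambda_\vartheta-1$ are orthogonal, and each has squared norm $q-1$. Since $\E_x\psi_i^2\le q^4$, Bessel's inequality gives
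\begin{equation}\label{eq:bessel}
\E_\vartheta\Delta_i(\vartheta)^2\le q^{-6}\cdot q\cdot q^4=1/q.
\end{equation}
Let $\gamma=q^{-1/4}\le n^{-3}$. Call $\vartheta$ \emph{typical} for $\pi$ if $|\Delta_i(\vartheta)|\le\gamma$ for all $i\in V$. By \eqref{eq:bessel}, a uniform $\vartheta$ is atypical with probability at most $nq^{-1/2}\le n\gamma$.

\paragraph{The true secret stays typical.}
Every secret is typical for the empty prefix. Consider a fixed step, and the event that $u$ is hidden through pass $a$ and $\theta_u$ first becomes atypical at this step. Only one factor of \eqref{eq:product} can change at the step, say factor $i$. The other factors are still at most $1+\gamma$. By \eqref{eq:product} and \eqref{eq:bessel}, the event has probability at most
\[
\sum_\pi Q(\pi)(1+\gamma)^n\,\E_\vartheta\big[(1+|\Delta_i|)\one[|\Delta_i|>\gamma]\big]
\le3\cdot\frac2{q\gamma^2}=6q^{-1/2},
\]
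where the sum is over prefixes ending at this step. There are at most $kR\le mbn$ steps. Hence, for large $m$, the probability that $u$ is hidden through pass $a$ while $\theta_u$ is atypical for $\Pi_a$ is at most $6mbnq^{-1/2}\le n\gamma$.

\paragraph{Typical secrets are almost equally likely.}
If $\vartheta$ is typical, then $\prod_i(\alpha_i+\Delta_i(\vartheta))$ differs from $\prod_i\alpha_i$ by at most $(1+\gamma)^n-1\le2n\gamma$. Let
\[
\Gamma=\sum_\pi Q(\pi)\,\bar G(\pi,\theta_{-u})\prod_{i\in V}\alpha_i,
\]
where $\pi$ ranges over transcripts of $a$ passes. By \eqref{eq:product} and the previous paragraph, the left side of the lemma is at most $\Gamma+3n\gamma$. Keeping only typical secrets in \eqref{eq:product} also shows that $\E\bar G\ge\Gamma-3n\gamma$. The lemma follows by averaging over $\theta_{-u}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:iid}}

Let $\mathcal H_j$ be the event that $u_j$ is hidden through pass $j\tau$. We show that $\mathcal H_m$ is likely by bounding three ways in which it can fail.

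\paragraph{Crowded segments.}
Let $\mathcal C$ be the event that, for some $j<m$, a segment contains two samples with labels in $\{u_j,u_{j+1}\}$. At most $n^2/(2R)$ pairs of positions share a segment. Averaging over the labels, which are independent of the path, gives
\[
\Pr[\mathcal C]\le m\cdot\frac{n^2}{2R}\cdot\frac4{(mN)^2}<0.01.
\]

\paragraph{Jumps.}
Let $\mathcal D$ be the event that $\nu_e(C_e^{j\tau})<q^{-2}\nu_e(C_e^{(j-1)\tau})$ for some $e$ and $j$. Since $\tau s\le b$, Lemma~\ref{lem:rect} with $t=b$ gives $\Pr[\mathcal D]\le Rm/q=o(1)$.

The functions $\ell_i^a$ can only decrease with $a$. So outside $\mathcal D$ we have $J_i^a\le q^2J_i^{(j-1)\tau}$ whenever $(j-1)\tau\le a\le j\tau$. Together with \eqref{eq:phi}, this gives the following implication outside $\mathcal C\cup\mathcal D$:
\begin{equation}\label{eq:step}
\text{if no sample labelled }u_j\text{ is loud by pass }(j-1)\tau,\text{ then }\mathcal H_j\text{ holds.}
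\end{equation}
The premise always holds for $j=1$, since $J_i^0=1$.

\paragraph{Early exposure.}
For $j<m$, let $\mathcal E_j$ be the event that $\mathcal C$ fails, $\mathcal H_j$ holds, and some sample labelled $u_{j+1}$ is loud by pass $j\tau$.

Fix a cell $u$ in layer $j$. Let $V_u$ consist of the positions that have a label in layer $j+1$ and whose segment has no sample labelled $u$. For $i\in V_u$, let $p_i(\pi,\theta)$ be the probability that $i$ is loud by pass $j\tau$ when its segment is drawn from $\nu_e$ conditioned on $C_e^{j\tau}$. Set it to zero if that set has probability zero.

This quantity involves only the secrets of labels in that segment, so it does not depend on $\theta_u$. Moreover, given $(\Pi_{j\tau},\theta)$, the loudness of the positions in $V_u$ is independent of whether $u$ is hidden, because these events concern different segments. Define
\[
G_u(\pi,\theta)=\one[u_j=u]\,\min\Big\{1,\sum_{i\in V_u\text{ labelled }u_{j+1}}p_i(\pi,\theta)\Big\}.
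\]
Then
\[
\Pr[\mathcal E_j\text{ and }u_j=u]\le\E\big[G_u\,\one[u\text{ is hidden through pass }j\tau]\big].
\]
The event $u_j=u$ depends only on earlier layers. On this event, a uniform $\theta_u$ makes $u_{j+1}$ uniform in its layer. So
\[
\bar G_u\le\one[u_j=u]\cdot\frac1N\sum_{i\in V_u}p_i.
\]
Apply Lemma~\ref{lem:hidden} and sum over $u$ and $j$. Each position belongs to one layer, so Claim~\ref{cl:loud} gives
\[
\sum_{j<m}\Pr[\mathcal E_j]\le\frac{2Rm}N+6mNn^{-2}\le0.01+o(1).
\]

\paragraph{Conclusion.}
If none of $\mathcal C,\mathcal D,\mathcal E_1,\dots,\mathcal E_{m-1}$ occurs, then induction with \eqref{eq:step} gives $\mathcal H_m$. Thus $\Pr[\mathcal H_m]\ge0.98-o(1)$.

For each cell $u$ in layer $m$, apply Lemma~\ref{lem:hidden} with $a=k$ to the indicator that $u_m=u$ and the output equals the first bit of $\theta_u$. Its average over $\theta_u$ is $\one[u_m=u]/2$. Summing over $u$, the success probability is at most
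\[
\tfrac12+6Nn^{-2}+\Pr[\mathcal H_m\text{ fails}]\le0.52+o(1)<\tfrac23.
\]
So $m\tau$ passes do not suffice. \qed

\section{Upper Bound for Algorithms with Notes}\label{sec:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Cut the stream into blocks of length $\ell=\lceil\sqrt{nS}\rceil$, the last possibly shorter.

In each of the first $\lceil\ell/s\rceil$ passes, carry the next $s$ bits of every block to the last position of that block, and append them to the note there. All blocks are served in the same pass, since the memory can be cleared between blocks. Afterwards, each of these notes contains its whole block.

Now simulate the one-pass algorithm block by block. Suppose that its state after block $j-1$ is written at the end of that block. Use $\lceil S/s\rceil$ passes to copy this state to the end of block $j$. The transition there can then compute and write the state after block $j$. For the first block the initial state is known, and for the last block the transition puts the answer in memory.

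The number of passes is at most $\lceil\ell/s\rceil+\lceil n/\ell\rceil\lceil S/s\rceil=O(\sqrt{nS}/s)$.
\end{proof}

\end{document}
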